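# A two-function minimax inequality with convexity traded between the two spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balaj proved a two-function minimax inequality for two compact $G$-convex spaces, and Park proved one for two compact abstract convex spaces whose product satisfies the partial KKM principle. We obtain an inequality that contains both. In its main new case the first space need not be compact and need only become $G$-convex after $k$ suspensions, provided that the second is compact and its product with a $k$-ball satisfies the partial KKM principle. The KKM condition is necessary for the inequality to hold with all such first spaces. The suspension condition is necessary in the corresponding sense for polyhedral spaces, and in general after passing to nerves. Each $k$ yields pairs of spaces covered neither by another value of $k$ nor by Park's condition.

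*Keywords:* $G$-convex space; Abstract convex space; Partial KKM principle; Minimax inequality; Suspension

## 1. Introduction

Fan's two-function minimax inequality [1] extends the von Neumann–Sion theorem [2]. It has been studied in ever wider convex structures, among them those of Horvath [3], the $G$-convex spaces of Park and Kim [4] and the abstract convex spaces of Park [5]. Balaj [6, Theorem 4] proved it for transfer semicontinuous functions on two compact $G$-convex spaces. The most general framework known to us is that of Park [7], where the spaces $X_1,X_2$ are compact and $X_1\times X_2$ satisfies the partial KKM principle.

We keep the compactness of $X_2$ alone and ask for the partial KKM principle in $X_2\times W$, where $W$ is an auxiliary compact space. In return, $X_1$ must be convex relative to $W$. The choices $W=\{\text{point}\}$ and $W=X_1$ give the theorems of Balaj and Park. When $W$ itself satisfies the partial KKM principle, neither hypothesis can be weakened while the other is retained. When $W$ is a $k$-ball, convexity relative to $W$ means that all nerves of $X_1$ become $G$-convex after $k$ suspensions. Thus one more suspension on the first space costs one more dimension on the second.

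We now fix the terminology. All spaces are Hausdorff, and $\langle D\rangle$ is the family of nonempty finite subsets of $D$. For a finite set $N$, $\Delta_N$ is the simplex of probability vectors on $N$, and $\operatorname{supp}a=\{z:a_z>0\}$. For an indexed family $(V_w)$ we write $V_B=\bigcap_{w\in B}V_w$. Members of a cover may be empty. A partition of unity subordinate to a finite open cover $(V_w)_{w\in M}$ is viewed as a continuous map $p$ into $\Delta_M$ with $x\in V_{\operatorname{supp}p(x)}$. The closed Euclidean unit ball and its boundary are $\mathbb B^k$ and $\mathbb S^{k-1}$, with $\mathbb B^0=\{0\}$ and $\mathbb S^{-1}=\emptyset$.

An *abstract convex space* $(X,D;\Gamma)$ consists of a space $X$, a nonempty set $D$ and nonempty *hulls* $\Gamma(A)\subset X$, $A\in\langle D\rangle$. We assume that $A\subset A'$ implies $\Gamma(A)\subset\Gamma(A')$. A ball carries its usual structure $(\mathbb B^k,\mathbb B^k;\operatorname{co})$. The product of two such spaces has index set $D_1\times D_2$ and hulls $\Gamma_1(\operatorname{pr}_1C)\times\Gamma_2(\operatorname{pr}_2C)$. We call $X$:

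- *polyhedral* if it is a finite simplicial complex and the hulls are subcomplexes;
- *$G$-convex* if for each $N\in\langle D\rangle$ there is a continuous $\Phi:\Delta_N\to X$ with $\Phi(a)\in\Gamma(\operatorname{supp}a)$;
- *partial KKM* if for each $N\in\langle D\rangle$ and each open cover $(O_z)_{z\in N}$ of $X$ there is $A\in\langle N\rangle$ with $\Gamma(A)\cap O_A\ne\emptyset$.

The last condition is Park's partial KKM principle written for complements, as in the work of Kulpa and Szymanski [8]. Every $G$-convex space is partial KKM, by the KKM theorem.

Given $(X_1,D_1;\Gamma_1)$ and $(X_2,D_2;\Gamma_2)$, an *admissible system* consists of nonempty sets $Y_1,Y_2$ and extended real functions $t_1,t_2$ on $X_1\times X_2$, $s_1$ on $D_1\times X_2$, $s_2$ on $X_1\times D_2$, $f_1$ on $Y_1\times X_2$ and $f_2$ on $X_1\times Y_2$, such that:

(i) $t_1\le t_2$;

(ii) $t_1(x_1,\cdot)\ge\min_{z\in A}s_1(z,\cdot)$ whenever $x_1\in\Gamma_1(A)$;

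(iii) $t_2(\cdot,x_2)\le\max_{w\in B}s_2(\cdot,w)$ whenever $x_2\in\Gamma_2(B)$;

(iv) if $f_1(y_1,x_2)>\lambda\in\mathbb R$, then $f_1(y_1',\cdot)>\lambda$ near $x_2$ for some $y_1'\in Y_1$;

(v) if $f_2(x_1,y_2)<\lambda\in\mathbb R$, then $f_2(\cdot,y_2')<\lambda$ near $x_1$ for some $y_2'\in Y_2$;

(vi) each $y_1\in Y_1$ admits $z\in D_1$ with $s_1(z,\cdot)\ge f_1(y_1,\cdot)$;

(vii) each $y_2\in Y_2$ admits $w\in D_2$ with $s_2(\cdot,w)\le f_2(\cdot,y_2)$.

These are the hypotheses on the functions in [6, Theorem 4]. We call $(X_1,X_2)$ a *minimax pair* if every admissible system satisfies
$$\inf_{x_2\in X_2}\sup_{y_1\in Y_1}f_1(y_1,x_2)\le\sup_{x_1\in X_1}\inf_{y_2\in Y_2}f_2(x_1,y_2).\tag{1}$$

**Remark 1.** Monotonicity of the hulls is no restriction. Replacing $\Gamma(A)$ by $\bigcup_{J\in\langle A\rangle}\Gamma(J)$ preserves (ii), (iii), $G$-convexity, and the partial KKM property of a space or of a product.

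Let $(W,E;\Lambda)$ be a compact abstract convex space. We say that $(X,D;\Gamma)$ is *$W$-convex* if, for each $N\in\langle D\rangle$ and each open cover $(V_w)_{w\in L}$ of $X$, there are $M\in\langle L\rangle$, $F\in\langle E\rangle$ and continuous maps $\beta:\Delta_N\times W\to\Delta_M$, $\eta:\Delta_N\times W\to\Delta_F$ such that
$$c\in\Lambda(\operatorname{supp}\eta(a,c))\ \Longrightarrow\ \Gamma(\operatorname{supp}a)\cap V_{\operatorname{supp}\beta(a,c)}\ne\emptyset.\tag{2}$$

**Remark 2.** (a) A $G$-convex space is $W$-convex for every $W$. Take for $\beta$ a partition of unity on $\Delta_N$ subordinate to finitely many of the sets $\Phi^{-1}(V_w)$.

(b) $W$ is $W$-convex. Take $\eta(a,c)=a$ and $\beta(a,c)=p(c)$, where $p$ is a partition of unity subordinate to a finite subcover.

The $k$-fold unreduced suspension $\Sigma^kX$ is the join of $X$ and $\mathbb S^{k-1}$. It is obtained from $X\times\mathbb B^k$ by collapsing $X\times\{c\}$ to a point, still denoted by $c$, for each $c\in\mathbb S^{k-1}$. We use the coarse join topology. A continuous map into $\Sigma^kX$ is then a pair $(\varphi,v)$, where $v$ is a continuous map into $\mathbb B^k$ and $\varphi$ is a continuous map from $\{|v|<1\}$ into $X$.

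We say that $X$ is *$G$-convex after $k$ suspensions*, or *$G_k$-convex*, if for each $N\in\langle D\rangle$ there is a continuous $\Psi:\Delta_N\times\mathbb B^k\to\Sigma^kX$ with
$$\Psi(a,c)\in\Sigma^k\Gamma(\operatorname{supp}a),\qquad \Psi(a,c)=c\quad\text{for }c\in\mathbb S^{k-1}.$$
For $k=0$ this is $G$-convexity.

The *nerve* of an open cover $(V_w)_{w\in L}$ of $X$ is the simplicial complex, with the weak topology, formed by the $B\in\langle L\rangle$ with $V_B\neq\emptyset$. It is an abstract convex space with index set $D$: the hull of $A$ is the subcomplex formed by the $B$ with $\Gamma(A)\cap V_B\ne\emptyset$.

Finally, for $b\in\Delta_M$ let $b^\sharp\in\Delta_M$ be the normalization of the vector with coordinates $\max\{b_w-1/(2|M|),0\}$. It depends continuously on $b$, and
$$\|b-b'\|_\infty<1/(2|M|)\ \Longrightarrow\ \operatorname{supp}b^\sharp\subset\operatorname{supp}b'.\tag{3}$$

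## 2. Main results

We begin by removing the functions from the problem. The sufficiency in the first lemma is the usual level set argument, as in [6].

**Lemma 1.** *$(X_1,X_2)$ is a minimax pair if and only if, for all open covers $(U_z)_{z\in D_1}$ of $X_2$ and $(V_w)_{w\in D_2}$ of $X_1$, there are $A\in\langle D_1\rangle$ and $B\in\langle D_2\rangle$ with*
$$\Gamma_1(A)\cap V_B\ne\emptyset,\qquad \Gamma_2(B)\cap U_A\ne\emptyset.\tag{4}$$

**Proof.** Assume the covering condition, and suppose that (1) fails for an admissible system. Choose a real $\lambda$ strictly between the two sides. By (iv)–(vii), the sets
$$U_z=\operatorname{int}\{s_1(z,\cdot)>\lambda\},\qquad V_w=\operatorname{int}\{s_2(\cdot,w)<\lambda\}$$
cover $X_2$ and $X_1$. Points $x_1,x_2$ of the two sets in (4) give the contradiction
$$\lambda<\min_{z\in A}s_1(z,x_2)\le t_1(x_1,x_2)\le t_2(x_1,x_2)\le\max_{w\in B}s_2(x_1,w)<\lambda.$$

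Conversely, suppose that two covers admit no such $A,B$. Put $Y_i=D_i$ and
$$s_1(z,\cdot)=f_1(z,\cdot)=\mathbf 1_{U_z},\qquad s_2(\cdot,w)=f_2(\cdot,w)=1-\mathbf 1_{V_w}.$$
Let $t_1=t_2$ be the indicator function of $\bigcup_A\Gamma_1(A)\times U_A$. Condition (iii) holds because (4) never does, and the other conditions are immediate. The two sides of (1) are $1$ and $0$. $\square$

In particular, being a minimax pair is a symmetric relation.

The lemma also produces counterexamples. Given $(X,D;\Gamma)$, $N\in\langle D\rangle$ and an open cover $\mathcal V=(V_w)_{w\in L}$ of $X$, put
$$\Gamma^\circ(B)=\{a\in\Delta_N:\Gamma(\operatorname{supp}a)\cap V_B=\emptyset\},\qquad B\in\langle L\rangle.$$
These sets are unions of faces and increase with $B$. If they are all nonempty, then $X^\circ(N,\mathcal V)=(\Delta_N,L;\Gamma^\circ)$ is a polyhedral abstract convex space.

*The spaces $X$ and $X^\circ(N,\mathcal V)$ do not form a minimax pair.* Indeed, let $U_z=\{a:a_z>0\}$ for $z\in N$, and $U_z=\emptyset$ for $z\in D\setminus N$. If $a\in\Gamma^\circ(B)\cap U_A$, then $A\subset\operatorname{supp}a$, and so $\Gamma(A)\cap V_B=\emptyset$.

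**Lemma 2.** *Let $(X,D;\Gamma)$ and $(W,E;\Lambda)$ be compact. Then $X\times W$ is partial KKM if and only if, for all $M\in\langle D\rangle$, $F\in\langle E\rangle$ and continuous $\beta:X\times W\to\Delta_M$, $\eta:X\times W\to\Delta_F$, some $(x,c)$ satisfies*
$$x\in\Gamma(\operatorname{supp}\beta(x,c)),\qquad c\in\Lambda(\operatorname{supp}\eta(x,c)).\tag{5}$$

**Proof.** For necessity, apply the partial KKM property to the cover $O_{(w,e)}=\{\beta_w>0,\ \eta_e>0\}$ and use the monotonicity of the hulls.

For sufficiency, take an open cover $(O_i)$ indexed by a finite subset of $D\times E$. Let $p$ be a subordinate partition of unity, and let $\beta,\eta$ be its two marginals. If $(x,c)$ satisfies (5) and $C=\operatorname{supp}p(x,c)$, then $(x,c)$ lies in $O_C$ and in the hull of $C$. $\square$

**Theorem 3.** *Let $X_1,X_2,W$ be abstract convex spaces, with $X_2$ and $W$ compact. Suppose that $X_1$ is $W$-convex and that $X_2\times W$ is partial KKM. Then (1) holds for every admissible system.*

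**Proof.** Consider two covers as in Lemma 1. Choose a finite subcover $(U_z)_{z\in N}$ of $X_2$ and a subordinate partition of unity $\alpha:X_2\to\Delta_N$. Let $\beta,\eta$ satisfy (2) for $N$ and $(V_w)_{w\in D_2}$.

Apply Lemma 2 to the maps $(x,c)\mapsto\beta(\alpha(x),c)$ and $(x,c)\mapsto\eta(\alpha(x),c)$. At the resulting point put $A=\operatorname{supp}\alpha(x)$ and $B=\operatorname{supp}\beta(\alpha(x),c)$. Then $x\in\Gamma_2(B)\cap U_A$, and (2) gives $\Gamma_1(A)\cap V_B\neq\emptyset$. $\square$

By Remark 2, Theorem 3 contains [6, Theorem 4] and Park's inequality in [7]. When $W$ is a point and $X_1$ is $G$-convex, the proof is essentially the familiar continuous selection argument (cf. [3]), and we claim no novelty for that case. For a fixed $W$, each convexity hypothesis turns out to determine the other.

**Theorem 4.** *Let $W$ be a compact partial KKM space.*

(a) *$X_1$ is $W$-convex if and only if it forms a minimax pair with every compact $X_2$ for which $X_2\times W$ is partial KKM.*

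(b) *For compact $X_2$, the product $X_2\times W$ is partial KKM if and only if $X_2$ forms a minimax pair with every $W$-convex $X_1$.*

*In both statements it suffices to test polyhedral partners.*

**Proof.** The "only if" parts follow from Theorem 3.

(a) Suppose that $W$-convexity fails for $N$ and $\mathcal V$. Then for all $\beta,\eta$ there is $(a,c)$ with
$$c\in\Lambda(\operatorname{supp}\eta(a,c)),\qquad a\in\Gamma_1^\circ(\operatorname{supp}\beta(a,c)).$$
Constant maps $\beta$ show that all the sets $\Gamma_1^\circ(B)$ are nonempty. By Lemma 2, the product of $X_1^\circ(N,\mathcal V)$ with $W$ is partial KKM. This is the required partner.

(b) Suppose that $X_2\times W$ is not partial KKM. Take $\beta,\eta$, with values in $\Delta_M$ and $\Delta_F$, for which (5) has no solution. By (3) and compactness, there are a finite open cover $\mathcal U=(U_z)_{z\in N}$ of $X_2$ and points $x_z$ such that, for all $x\in U_z$ and $c\in W$,
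$$\operatorname{supp}\beta(x_z,c)^\sharp\subset\operatorname{supp}\beta(x,c),\qquad \operatorname{supp}\eta(x_z,c)^\sharp\subset\operatorname{supp}\eta(x,c).$$
On $\Delta_N\times W$ define
$$\beta'(a,c)=\sum_za_z\,\beta(x_z,c)^\sharp,\qquad \eta'(a,c)=\sum_za_z\,\eta(x_z,c)^\sharp.$$
For the hulls $\Gamma_2^\circ$ associated with $M$ and $\mathcal U$, we claim that
$$c\in\Lambda(\operatorname{supp}\eta'(a,c))\ \Longrightarrow\ \beta'(a,c)\in\Gamma_2^\circ(\operatorname{supp}a).\tag{6}$$
If (6) failed at $(a,c)$, there would be $x\in\Gamma_2(\operatorname{supp}\beta'(a,c))\cap U_{\operatorname{supp}a}$. The supports of $\beta'(a,c)$ and $\eta'(a,c)$ would lie in those of $\beta(x,c)$ and $\eta(x,c)$, so $(x,c)$ would solve (5).

For each $a$, the partial KKM property of $W$, applied to the cover $\{\eta'_e(a,\cdot)>0\}$, gives a point $c$ satisfying the premise of (6). Hence all the hulls $\Gamma_2^\circ(A)$ are nonempty. Given an open cover of $\Delta_M$, let $p$ be a partition of unity subordinate to a finite subcover. By (6), the maps $p\circ\beta'$ and $\eta'$ satisfy (2), and so do their restrictions over the faces of $\Delta_N$. Thus $X_2^\circ(M,\mathcal U)$ is $W$-convex, and it is the required partner. $\square$

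Theorem 4 concerns all partners at once; for a single pair the exact criterion is Lemma 1. We next identify $W$-convexity when $W$ is a ball.

**Theorem 5.** *Let $k\ge0$. An abstract convex space is $\mathbb B^k$-convex if and only if the nerve of each of its open covers is $G_k$-convex. Every $G_k$-convex space is $\mathbb B^k$-convex, and the converse holds for polyhedral spaces.*

**Proof.** Fix $N\in\langle D\rangle$ and an open cover $(V_w)_{w\in L}$ of $X$. Let $r$ be the nearest point retraction of $\mathbb R^k$ onto $\mathbb B^k$.

Suppose first that $X$, or the nerve, is $G_k$-convex, and let $\Psi=(\varphi,v)$ be the corresponding map. On the compact set $Z=\{|v|\le1/2\}$ there is a continuous map $\beta$ into some $\Delta_M$, $M\in\langle L\rangle$, with
$$\Gamma(\operatorname{supp}a)\cap V_{\operatorname{supp}\beta(a,c)}\neq\emptyset.\tag{7}$$
In the case of $X$, take a partition of unity on $Z$ subordinate to finitely many of the sets $\varphi^{-1}(V_w)$. In the case of the nerve, take $\varphi|_Z$, whose image lies in a finite subcomplex. Extend $\beta$ to $\Delta_N\times\mathbb B^k$ by Tietze's theorem.

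Put $g(a,c)=r(c-v(a,c))$. We have
$$g(a,c)=c\ \Longrightarrow\ v(a,c)=0.\tag{8}$$
This is clear for $|c|<1$, while for $|c|=1$ we have $g(a,c)=0\ne c$. By compactness there is $\varepsilon>0$ such that $|g(a,c)-c|<\varepsilon$ implies $(a,c)\in Z$. Let $\eta$ be a partition of unity subordinate to finitely many of the sets $\{|g-e|<\varepsilon\}$, $e\in\mathbb B^k$. If $c\in\operatorname{co}\operatorname{supp}\eta(a,c)$, then $|g(a,c)-c|<\varepsilon$, and (7) applies. This proves (2).

Conversely, let $\beta,\eta$ satisfy (2), and put $g=\sum_e\eta_e\,e$. Then (7) holds on the set $\operatorname{Fix}g=\{(a,c):g(a,c)=c\}$. Near a point $(a_0,c_0)$ of this set we have
$$\operatorname{supp}a\supset\operatorname{supp}a_0,\qquad \operatorname{supp}\beta(a,c)^\sharp\subset\operatorname{supp}\beta(a_0,c_0),$$
the second inclusion by (3). Hence (7), with $\beta^\sharp$ in place of $\beta$, holds on an open neighbourhood $\Omega$ of $\operatorname{Fix}g$. Define
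$$u(a,c)=c-\min\{\tfrac12,1-|c|\}\,g(a,r(2c)).$$
If $|c|=1$, then $u(a,c)=c$. If $u(a,c)=0$, then $|c|\le1/2$ and $(a,2c)\in\operatorname{Fix}g$. By compactness there is $\varepsilon\in(0,1)$ such that $|u(a,c)|<\varepsilon$ implies $(a,r(2c))\in\Omega$. Put
$$v=\frac{u}{\max\{|u|,\varepsilon\}},\qquad \varphi(a,c)=\beta(a,r(2c))^\sharp\quad\text{on }\{|v|<1\}=\{|u|<\varepsilon\}.$$
The pair $(\varphi,v)$ shows that the nerve is $G_k$-convex.

Finally, a polyhedral space coincides, together with its hulls, with the nerve of its cover by the open stars of the vertices. $\square$

We can now state the inequality in terms of the hulls.

**Theorem 6.** *Let $k\ge0$, let $X_2$ be compact, and let $X_2\times\mathbb B^k$ be partial KKM. Then (1) holds for every admissible system under any one of the following conditions:*

(a) *$X_1$ is $G_k$-convex;*

(b) *for each $A\in\langle D_1\rangle$ with $|A|+k\ge2$, every continuous map $\mathbb S^{|A|+k-2}\to\Sigma^k\Gamma_1(A)$ is null-homotopic;*

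(c) *$k=1$, and the reduced singular homology groups $\widetilde H_j(\Gamma_1(A);\mathbb Z)$ vanish for all $A\in\langle D_1\rangle$ and $0\le j\le|A|-2$.*

**Proof.** Case (a) follows from Theorems 3 and 5.

To see that (b) implies (a), we use Horvath's induction over faces [3]. Fix $N$, and set $\Psi(a,c)=c$ on $\Delta_N\times\mathbb S^{k-1}$. Let $A\in\langle N\rangle$, and suppose that $\Psi$ has been defined over the proper faces of $\Delta_A$. The set $\Delta_A\times\mathbb B^k$ is a ball of dimension $|A|+k-1$, and $\Psi$ maps its boundary into $\Sigma^k\Gamma_1(A)$. By (b), $\Psi$ extends over this ball with values in $\Sigma^k\Gamma_1(A)$. If the ball is a point, choose any value in $\Gamma_1(A)$.

Now assume (c). The suspension $\Sigma\Gamma_1(A)$ is path connected, which gives (b) for $|A|=1$. It is the union of two contractible open cones whose intersection is $\Gamma_1(A)\times(-1,1)$. For $|A|\ge2$ the hull is path connected, so the suspension is simply connected by van Kampen's theorem. By the Mayer–Vietoris sequence its reduced homology vanishes up to degree $|A|-1$. The Hurewicz theorem gives (b). $\square$

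For $k=0$, condition (b) goes back to Horvath [3]. Acyclic sets were used in the KKM theorem by Shioji [9], and the use of a suspension to remove the fundamental group is classical. The point of (c) is that $X_2$ needs no homological structure.

By Theorems 4 and 5, the KKM hypothesis of Theorem 6 is necessary for (1) to hold with all $G_k$-convex $X_1$. For polyhedral $X_1$, condition (a) is necessary for (1) to hold with all $X_2$ allowed in that theorem. There is also a symmetric consequence.

**Corollary 7.** *If $X_1$ is $G_k$-convex, $X_2$ is $G_l$-convex, and one of them is compact, then (1) holds for every admissible system.*

**Proof.** By symmetry, let $X_2$ be compact. We verify the condition of Lemma 2 for $X_2\times\mathbb B^k$. Given $\beta$, with values in $\Delta_M$, and $\eta$, put $g=\sum_e\eta_e\,e$. Let $(\varphi,v):\Delta_M\times\mathbb B^l\to\Sigma^lX_2$ be given by $G_l$-convexity.

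Extend the maps $\beta(\varphi(b,d),c)$ and $g(\varphi(b,d),c)$ from $v^{-1}(0)\times\mathbb B^k$ to continuous maps $\tilde\beta,\tilde g$ from $\Delta_M\times\mathbb B^l\times\mathbb B^k$ into $\Delta_M$ and $\mathbb B^k$. With $r$ now the retraction onto $\mathbb B^l$, Brouwer's theorem gives a fixed point of
$$(b,d,c)\mapsto\bigl(\tilde\beta(b,d,c),\ r(d-v(b,d)),\ \tilde g(b,d,c)\bigr).$$
At this point $v(b,d)=0$, as in (8). Hence $x=\varphi(b,d)$ satisfies $x\in\Gamma_2(\operatorname{supp}b)$, $b=\beta(x,c)$ and $c=g(x,c)$. So (5) holds, and Theorem 6 applies. $\square$

We next show that no value of $k$ is redundant. The construction follows Holsztyński's idea [10,11] that the coincidence property of maps onto balls can be lost in products.

We need three classical facts about the Whitehead square $[\iota_q,\iota_q]\in\pi_{2q-1}(\mathbb S^q)$.

- Its suspension is zero [12].
- It is nonzero for $q\ne1,3,7$ [13].
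- It is a $k$-fold suspension if $\mathbb S^q$ has $k$ pointwise independent tangent vector fields [14].

By the Hurwitz–Radon construction, such fields exist when $q+1$ is a sufficiently large power of $2$ [15]. Consequently, for every $k\geq0$ there is a map $\theta:\mathbb S^m\to\mathbb S^n$, with $m,n\geq1$, such that
$$\Sigma^j\theta\text{ is null-homotopic}\iff j>k.\tag{9}$$

**Theorem 8.** *For every $k\ge0$ there are compact abstract convex spaces $X_1,X_2$ such that:*

(a) *$X_1$ is $G_k$-convex, but is not $\mathbb B^j$-convex for any $j<k$;*

(b) *$X_2\times\mathbb B^j$ is partial KKM if and only if $j\le k$;*

(c) *$X_1\times X_2$ is not partial KKM.*

*Moreover, some polyhedral $G_{k+1}$-convex space does not form a minimax pair with $X_2$.*

**Proof.** Take $\theta$ as in (9) and a set $M$ with $n+2$ elements. Identify $\Delta_M$ with $\mathbb B^{n+1}$ by a homeomorphism, and let $\pi:\mathbb B^{m+1}\to\Delta_M$ be the cone on $\theta$. Since $\theta$ is not null-homotopic, $\pi$ is onto. Put
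$$P_k=(\mathbb B^{m+1},M;\Gamma),\qquad\Gamma(B)=\pi^{-1}(\Delta_B).$$
The map $\pi\times\mathrm{id}:P_k\times\mathbb B^j\to\Delta_M\times\mathbb B^j$ is a map between balls. The preimage of the boundary sphere is the boundary sphere, and on it the map is the join of $\theta$ with the identity of $\mathbb S^{j-1}$, that is, $\Sigma^j\theta$.

Let $j\le k$. Then $\pi\times\mathrm{id}$ has a coincidence with every continuous map into $\Delta_M\times\mathbb B^j$. Otherwise, identifying the target with a round ball and projecting along rays would extend $\Sigma^j\theta$ over a ball, contrary to (9). A coincidence with $(\beta,\sum_e\eta_e\,e)$ solves (5). Thus $P_k\times\mathbb B^j$ is partial KKM.

Let $j>k$. The boundary map now extends to a map of $P_k\times\mathbb B^j$ into the boundary sphere of $\Delta_M\times\mathbb B^j$. Composing with a fixed point free self-map of that sphere gives a map $(b,g)$ having no coincidence with $\pi\times\mathrm{id}$. Choose $\varepsilon>0$ such that $|g(x,c)-c|>\varepsilon$ whenever $b(x,c)=\pi(x)$. Choose a finite $F\subset\mathbb B^j$ whose open $\varepsilon$-balls cover $\mathbb B^j$. For $(w,e)\in M\times F$ put
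$$O_{(w,e)}=\{|g(x,c)-e|<\varepsilon\}\cap\bigl(\{b_w(x,c)>\pi_w(x)\}\cup\{|g(x,c)-c|>\varepsilon\}\bigr).$$
These open sets cover $P_k\times\mathbb B^j$. Suppose that $(x,c)$ lies in $O_C$ and in the hull of $C$. Since $c\in\operatorname{co}\operatorname{pr}_2C$, we have $|g(x,c)-c|<\varepsilon$. Therefore
$$1\ge\sum_{w\in\operatorname{pr}_1C}b_w(x,c)>\sum_{w\in\operatorname{pr}_1C}\pi_w(x)=1,$$
which is impossible. This proves (b) for $X_2=P_k$.

By Theorems 4(b) and 5, some polyhedral $G_{k+1}$-convex space $Q_{k+1}$ does not form a minimax pair with $P_k$. This is the last assertion. By Theorem 3, $Q_{k+1}$ is not $\mathbb B^j$-convex for $j\le k$.

Let $Q_0$ be a point, and put $X_1=Q_k\times\mathbb B^{k+1}$. For a finite set $N$ of indices of $X_1$ and $a\in\Delta_N$, let $\sigma a$ be the first marginal of $a$. If $(\varphi,v)$ is the map given by the $G_k$-convexity of $Q_k$ for $\operatorname{pr}_1N$, then
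$$(a,c)\mapsto\Bigl(\bigl(\varphi(\sigma a,c),\textstyle\sum_{(z,e)\in N}a_{(z,e)}\,e\bigr),\ v(\sigma a,c)\Bigr)$$
shows that $X_1$ is $G_k$-convex.

Both $W$-convexity and the partial KKM property pass from a product to its factors: pull the cover back by the projection and fix one index in the other factor. Applied to $Q_k$, this completes (a). Applied to the factor $P_k\times\mathbb B^{k+1}$ of $X_1\times X_2$, it gives (c). $\square$

**Remark 3.** The factor $\mathbb B^1$ cannot be omitted in Theorem 6(c). Let $X_1$ be a finite acyclic complex which is not simply connected, for instance a triangulated Poincaré homology sphere with one open $3$-simplex removed. Divide a simple closed edge path which is not null-homotopic into three arcs. Put $D_1=\{0,1,2\}$, and take as hulls the three division points, the three arcs and $X_1$.

All hulls are acyclic. However, $X_1$ is not $G$-convex, since a map $\Phi$ would contract the path. By Theorems 4(a) and 5, inequality (1) fails for some compact partial KKM partner $X_2$. The space $X_1$ is itself partial KKM, being $G_1$-convex (take $k=0$ in the proof of Corollary 7). So the product hypothesis of [7] cannot simply be imposed on the two factors.

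**Remark 4.** In Theorem 3, compactness cannot be moved from $X_2$ to $X_1$, even when $W$ is a point. Let $M=\{0,1,2\}$ and $\gamma=\partial\Delta_M$. Attach loops $e_0,e_1,\dots$ at a vertex of $\gamma$, and discs along the words $e_i^{-1}\gamma e_{i+1}^3$. Triangulate the resulting complex $T$ without subdividing $\gamma$. Put $\Gamma(B)=\Delta_B$ for $B\subsetneq M$, and $\Gamma(M)=T$.

If $T$ were not partial KKM, a partition of unity would give a map $T\to\gamma$ with no fixed point on $\gamma$, hence of degree $1$ there. Its degrees $d_i$ on the loops $e_i$ would satisfy $d_i=1+3d_{i+1}$. The odd integer $2d_0+1$ would then be divisible by every power of $3$, which is absurd.

Let $\mathcal U$ be the cover of $T$ by open stars, and let $X_1=T^\circ(M,\mathcal U)$. Its hulls are as follows:

- $\Gamma^\circ(A)=\Delta_M$ if $A$ is not a simplex of $T$;
- $\Gamma^\circ(A)=\gamma$ if $A$ is a simplex of $T$ not contained in $\gamma$;
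- $\Gamma^\circ(A)=\{b\in\gamma:A\not\subset\operatorname{supp}b\}$ if $A$ is a simplex of $\gamma$.

Let $\tau$ be the half-turn of the barycentric subdivision of $\gamma$. Then $\tau(a)\in\Gamma^\circ(\operatorname{supp}a)$ on $\gamma$. Any finite part of the system $d_i=1+3d_{i+1}$ has an integer solution, so $\tau$ extends, with values in $\gamma$, over any finite subcomplex of $T$. For a finite vertex set $N$, restrict such an extension to the subcomplex spanned by $N$, and extend it to a map $\Delta_N\to\Delta_M$. This shows that the compact space $X_1$ is $G$-convex. Yet it does not form a minimax pair with the partial KKM space $T$.

Theorem 3 thus extends [6, Theorem 4] and the two-function inequality of [7], and the extension is strict even for compact spaces. The $k$th pair of Theorem 8 satisfies (1) by Theorem 6, although its product is not partial KKM and no ball of another dimension can serve as $W$.
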